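\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PSV}{\mathrm{PSV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{From certification to recovery, and a conditional logarithmic gap\\ for rankings in a random tournament}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

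\begin{abstract}
The best ranking of a uniformly random tournament on $n$ vertices has $\Theta(n^{3/2})$ more forward than backward edges. We ask what upper bound on this excess an algorithm can \emph{certify}. The bound $(\frac1\pi+o(1))\,n^{3/2}\log n$ can be certified in polynomial time. We prove that the logarithm is necessary, assuming that it is hard to detect a noisy sparse vector planted in a random subspace. Under a subexponential form of this assumption, the best bound certifiable in time $\exp(n^\tau)$ is $\Theta((1-\tau)\,n^{3/2}\log n)$ for every fixed $\tau\in(0,1)$. The results extend to ranked communities of size $n^\beta$ with $\beta>\frac12$. Under the assumption, certifying the absence of such a community therefore requires a signal larger by a factor of order $\log n$ than the scale at which a planted one can be recovered.

Our main tool is an unconditional black-box reduction that turns certification algorithms into recovery algorithms. It applies to planted models with conditionally independent, weakly biased edges, and it does not require the planted model to be hard to detect. For instance, consider the planted ranked subgraph model of Kunisky, Spielman, Wein, and Yu on a tournament, with community size $n^\beta\gg\sqrt n$ and bias $n^{-\alpha}$ above the statistical threshold. Any algorithm that rules out communities of half the planted strength in a random tournament yields a strong recovery algorithm, with polynomial overhead.
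\end{abstract}

\section{Introduction}

We consider the task of proving that a tournament contains no strong hierarchy.

Kunisky, Spielman, Wein, and Yu \cite{KSWY} introduced the \emph{planted ranked subgraph (PRS)} model, which we use only in the case where all pairs are observed. Each of $n$ vertices joins a community $S$ with probability $k/n$, and $S$ receives a uniformly random ranking. An edge inside $S$ follows the ranking with probability $\frac12+q$, and every other edge is oriented by a fair coin. They found that detecting the community can be much easier than recovering it. For $k=n$, the two thresholds are $q\asymp n^{-3/4}$ and $q\asymp n^{-1/2}$, and efficient algorithms attain both.

Their algorithms come with guarantees for data drawn from this model. When such an algorithm finds nothing, the data may still contain a good ranking that arose in some other way. To exclude this we need a bound that holds for every ranking of the tournament in hand. This third task is called \emph{certification} or \emph{refutation}. We study how hard it is, and how it relates to the other two tasks.

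The usual way to show that certification is hard is to construct a planted distribution that cannot be detected. This approach says nothing about a planted model inside its detection-recovery gap, where detection is easy. We show that hardness of \emph{recovery} is enough. We then use this to exhibit, conditionally, an unbounded statistical-computational gap for certification. The gap is present even when $k=n$, where detection and recovery have none.

\subsection{Certification}

We identify a tournament with its skew-symmetric matrix $Y$, where $Y_{ij}=1$ if the edge points from $i$ to $j$. Let $\sQ$ be the uniform distribution on tournaments on $[n]$. The largest \emph{alignment} of a ranking of $k$ vertices is
\[
\OPT_k(Y)=\max_{i_1,\dots,i_k\text{ distinct}}\ \sum_{a<b}Y_{i_ai_b}.
\]
The minimum feedback arc set of $Y$ has size $\frac12(\binom n2-\OPT_n(Y))$. Under $\sQ$, we have $\OPT_n(Y)=\Theta(n^{3/2})$ with high probability \cite{Spencer,dlV}. The planted ranking in the PRS model has alignment about $qk^2$.

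\begin{definition}[Certifier]
A \emph{certifier for $\OPT_k$ at level $\lambda=\lambda(n)$} is a possibly randomized algorithm that never accepts a tournament with $\OPT_k(Y)>\lambda$, and that accepts $Y\sim\sQ$ with probability $1-o(1)$.
\end{definition}

\subsection{Main Results: The Logarithmic Gap}

We begin with what can be certified. Polynomial time is the case $\tau=0$ below.

\begin{theorem}[Certification upper bound]\label{thm:upper}
Fix $\beta\in(\frac12,1]$ and $\tau\in[0,2\beta-1)$, and let $k=\lfloor n^\beta\rfloor$. There is a certifier for $\OPT_k$ that runs in time $\exp(n^\tau)\,\poly(n)$ and has level
\[
(1+o(1))\,\frac{2\beta-1-\tau}{\pi}\,k\sqrt n\,\log n .
\]
\end{theorem}

The lower bound is a reduction from a well-studied problem that involves neither graphs nor rankings.

\begin{definition}[Planted sparse vector]
In the problem $\PSV(N,d,\rho)$ we observe $Z\in\RR^{N\times d}$. Under the null hypothesis, $Z=G$ has i.i.d.\ standard Gaussian entries. Under the planted hypothesis,
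\[
Z=G(I-ww^\top)+\tfrac1{\sqrt2}(v+Gw)w^\top .
\]
Here $w$ is a uniform unit vector in $\RR^d$. The entries of $v\in\RR^N$ are i.i.d., equal to $\pm\rho^{-1/2}$ with probability $\rho/2$ each and to $0$ otherwise. The variables $G,v,w$ are independent.
\end{definition}

In the planted case, the column space of $Z$ contains the noisy sparse vector $Zw$. The noise is there because the noiseless problem can be solved by lattice reduction \cite{ZSWB,DK}.

\begin{conjecture}[Hardness of planted sparse vector]\label{conj:psv}
Fix $\varepsilon\in(0,1)$. Suppose that $d\le N$ and that $\Lambda:=d^2\rho^2/N\ge N^\varepsilon$. Then no algorithm solves $\PSV(N,d,\rho)$ with error probability $o(1)$
\begin{enumerate}
\item[(a)] in time $\poly(N)$;
\item[(b)] or even in time $\exp(\Lambda^{1-\varepsilon})$.
\end{enumerate}
\end{conjecture}

The threshold $d\rho\approx\sqrt N$ is where the known spectral and sum-of-squares algorithms stop \cite{BKS,HSSS,MW}, and Mao and Wein \cite{MW} proved a matching low-degree lower bound. The running time in (b) is the one predicted by the low-degree heuristic \cite{KWB}. We verify in Appendix~\ref{app} that polynomials of degree $o(\Lambda)$ fail.

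\begin{theorem}[Reduction from planted sparse vector]\label{thm:psv}
There are absolute constants $c_0,m_0>0$ such that the following holds. Fix $\varepsilon>0$. Let $k\le n$, and let $m\ge m_0$ be odd with $k/m\ge n^{1/2+\varepsilon}$. Suppose that some certifier for $\OPT_k$ at level $c_0k\sqrt n\log m$ runs in time $T$. Then
\[
\PSV\Big(nm,\ \Big\lfloor \frac{n}{m\log^3n}\Big\rfloor,\ \frac{k}{nm}\Big)
\]
can be solved with error probability $o(1)$ in time $T\cdot\poly(n)$.
\end{theorem}

\begin{corollary}[Certification lower bound]\label{cor:main}
There is an absolute constant $c>0$ such that the following holds. Let $\beta,\tau,k$ be as in Theorem~\ref{thm:upper}. Assume Conjecture~\ref{conj:psv}(a) if $\tau=0$, and Conjecture~\ref{conj:psv}(b) if $\tau>0$. Then no certifier for $\OPT_k$ at level
\[
c\,(2\beta-1-\tau)\,k\sqrt n\,\log n
\]
runs in time $\exp(n^\tau)\,\poly(n)$.
\end{corollary}

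Under the conjecture, Theorem~\ref{thm:upper} is thus optimal up to an absolute constant, for all of these community sizes and running times. In particular, certifying the true order $n^{3/2}$ of $\OPT_n$ takes time $\exp(n^{1-o(1)})$.

For a global ranking, the three tasks then have three different polynomial-time thresholds. Detection occurs at $q\asymp n^{-3/4}$, recovery at $q\asymp n^{-1/2}$, and certification at level $qn^2$ at $q\asymp n^{-1/2}\log n$. More generally, when $\sqrt n/k\ll q\ll\sqrt n\log n/k$, a planted community can be recovered efficiently \cite[Theorem 1.7]{KSWY}, while Corollary~\ref{cor:main} says that the absence of an equally strong one cannot be certified efficiently.

\subsection{Main Results: From Certification to Recovery}

The theorems in this subsection are unconditional. For a skew-symmetric matrix $P$ with entries in $[-1,1]$, let $\sT(P)$ be the law of the tournament with independent edges and mean $P$. We write $\ip AB=\sum_{i<j}A_{ij}B_{ij}$ for skew-symmetric matrices, $\|A\|_*$ for the sum of the singular values, and $\|A\|_\infty$ for the largest absolute value of an entry.

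Our main tool applies to an arbitrary test $f$ that accepts random tournaments. It edits a planted tournament so that $f$ accepts it, and the edits have little effect on any statistic of small nuclear norm. If this attempt fails, it finds a vector correlated with the planted signal.

\begin{theorem}[Steering]\label{thm:steer}
Fix $\eta\in(0,1)$. There is a randomized polynomial-time algorithm that takes a tournament $Y$, a number $s\in[1,n]$, and oracle access to a randomized test $f$. It outputs a tournament $Y'$ and a unit vector $x\in\RR^n$. Suppose that $Y\sim\sT(P)$ for an unknown $P$ with
\begin{equation}\label{eq:hyp}
\|P\|_\infty\le\eta\qquad\text{and}\qquad s\ge\frac{24}{\eta}\Big(\sqrt n\,\|P\|_\infty+\sqrt{\log n}\Big).
\end{equation}
Then the following hold.
\begin{enumerate}
\item[(a)] $\PP[f\text{ accepts }Y']+\PP[\,\|Px\|\ge s/2\,]\ \ge\ \PP_{\sQ}[f\text{ accepts}]-O(1/n)$.
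\item[(b)] For every fixed skew-symmetric $A$, there is a random variable $W$ with $\EE W^2\le13\|A\|_F^2$ such that
\[
\ip A{Y'}\ge(1-\eta)^2\ip AP-\frac s2\|A\|_*-W .
\]
\end{enumerate}
\end{theorem}

Suppose that $f$ is a certifier and that $A$ describes the planted ranking. If $\ip AP$ is large, then (b) forces $f$ to reject $Y'$, and (a) then forces $x$ to be informative. For the PRS model this gives the next theorem. As in \cite{KSWY}, \emph{strong recovery} means that the expected numbers of misclassified vertices and of misordered pairs are $o(k)$ and $o(k^2)$.

\begin{theorem}[Certification implies recovery]\label{thm:prs}
Let $k=\lfloor n^\beta\rfloor$ and $q=n^{-\alpha}$, with $\beta\in(\frac12,1)$ and $0<\alpha<\beta/2$ fixed. Suppose that some certifier for $\OPT_k$ at level $qk^2/2$ runs in time $T$. Then strong recovery in the PRS model on a tournament is possible in time $T\cdot\poly(n)$.
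\end{theorem}

The condition $\alpha<\beta/2$ is the statistical threshold for recovery \cite[Theorem 1.8]{KSWY}. Above this threshold, the theorem covers the region $\frac23\alpha+\frac12<\beta<\alpha+\frac12$, in which detection is easy and recovery is hard for low-degree polynomials \cite[Theorems 1.5 and 1.7]{KSWY}.

The logarithm comes from a different planted model. For odd $m$, define the $m\times m$ matrix
\begin{equation}\label{eq:H}
H_{ab}=\frac2m\sum_{j=1}^{(m-1)/2}\sin\frac{2\pi j(b-a)}m .
\end{equation}
In the \emph{tiered model} with parameters $(k,m,\theta)$, we choose disjoint sets $S_1,\dots,S_m\subseteq[n]$ of size $g=\lfloor k/m\rfloor$ uniformly at random. We then draw $Y\sim\sT(P)$, where $P_{ij}=\theta\sqrt n\,H_{ab}/g$ for $i\in S_a$ and $j\in S_b$, and all other entries of $P$ vanish. A \emph{contrast} is a vector $\sum_a\gamma_a\one_{S_a}$ with $\sum_a\gamma_a=0$. The range of $P$ is the space of contrasts, and all nonzero singular values of $P$ equal $\theta\sqrt n$. This is a block model whose Kesten--Stigum threshold is $\theta=1$.

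\begin{theorem}[Certification and the Kesten--Stigum threshold]\label{thm:ks}
Fix $\varepsilon,\theta\in(0,1)$. Let $k\le n$, and let $m\ge m_1(\varepsilon)$ be odd with $k/m=\omega(\sqrt n)$. Suppose that some certifier for $\OPT_k$ at level $(1-\varepsilon)\frac\theta\pi k\sqrt n\log m$ runs in time $T$. Then an algorithm running in time $T\cdot\poly(n)$ on the tiered model outputs, with high probability, a unit vector whose projection onto the contrasts has norm at least $\varepsilon/8$.
\end{theorem}

Taking $m$ to be a large constant, any efficient certificate of $\OPT_n=O(n^{3/2})$ would give weak recovery below the Kesten--Stigum threshold with finitely many communities. Taking $k/m$ close to $\sqrt n$, any improvement of the polynomial-time bound in Theorem~\ref{thm:upper} by a fixed factor greater than $2$ would do the same with many communities. We do not prove a lower bound for recovery in the tiered model, and we leave open the optimal constant in Theorem~\ref{thm:upper}.

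\subsection{Related Work}

Charikar, Makarychev, and Makarychev \cite{CMM} gave an $O(\log n)$ approximation to the maximum alignment of any digraph, through a Fourier expansion of the sign matrix. They also constructed digraphs whose alignment exceeds the imbalance of every cut by a logarithmic factor. Our matrix $H$ is a cyclic version of their construction. Guruswami, H{\aa}stad, Manokaran, Raghavendra, and Charikar \cite{GHMRC} used that construction to prove worst-case hardness under the Unique Games Conjecture. These results do not address uniformly random inputs. The paper \cite{KSWY} shows how to find a nearly optimal alignment when $q\gg n^{-1/2}$. It also computes the spectrum of the sign matrix, whose harmonic decay is the source of our logarithm. The exhaustive search over small subsets in Theorem~\ref{thm:upper} is a standard device; compare \cite{DKWB}.

Earlier evidence that certification is hard comes mostly from \emph{quiet planting}. Bandeira, Kunisky, and Wein \cite{BKW} and Bandeira, Banks, Kunisky, Moore, and Wein \cite{BBKMW} hide a solution of bounded rank in the extreme eigenspace of a random matrix, and obtain constant-factor gaps. We borrow their idea of hiding a solution inside a large random subspace. A logarithmic gap for rankings calls for a hidden object of polynomial rank, which we build by folding one sparse vector into $m$ columns. Bresler and Jiang \cite{BJ} and Kothari, Vempala, Wein, and Xu \cite{KVWX} treat problems whose natural planted model is detectable, and they design quieter models for those problems. Theorem~\ref{thm:steer} uses the certifier itself to make the necessary corrections. Reductions that derive hardness of recovery from hardness of detection appear in \cite{DHSS,Li}, and our use of held-out edges is similar to theirs.

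The proof of Theorem~\ref{thm:steer} modifies the input one coordinate at a time, guided by conditional acceptance probabilities. This idea comes from work on computational concentration of measure \cite{MM,EMM}, which bounds the Hamming distance moved when the input is drawn from the null distribution. Our input comes from an unknown planted distribution, and a constant fraction of it is changed. The new ingredients are a constraint on the operator norm of the modification, and the use of the dual solution as an estimator.

Weak recovery below the Kesten--Stigum threshold was conjectured to be hard in \cite{DKMZ}. Low-degree evidence for undirected block models is given in \cite{SW}, and in \cite{CMSW} for a growing number of communities.

\section{Notations}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Let $M=\binom n2$. For a pair $e=\{i<j\}$ we write $A_e=A_{ij}$, so that
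\begin{equation}\label{eq:holder}
|\ip AB|=\Big|\sum_eA_eB_e\Big|\le\tfrac12\|A\|_*\|B\| .
\end{equation}
For a set $R$ of pairs, $A_R$ is the skew-symmetric matrix that agrees with $A$ on $R$ and vanishes elsewhere. For a set $V$ of vertices, $A[V]$ is the principal submatrix on $V$.

The letter $C$ denotes absolute constants, and logarithms are natural. We abbreviate ``with probability $1-o(1)$'' to ``w.h.p.'', and we take $n$ sufficiently large throughout. Real arithmetic and singular value decompositions are treated as exact.

\section{Preliminaries}

\subsection{Tier Matrices}

Let $\Sigma_m$ be the $m\times m$ matrix with entries $\mathrm{sgn}(b-a)$. Given disjoint sets $S_1,\dots,S_m\subseteq[n]$, their \emph{tier matrix} $A$ has $A_{ij}=\mathrm{sgn}(b-a)$ for $i\in S_a$ and $j\in S_b$, and is zero elsewhere.

\begin{lemma}\label{lem:tier}
The quantity $\OPT_k(Y)$ is nondecreasing in $k$. If $A$ is the tier matrix of sets of size at most $g$ and of total size at most $k$, then
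\[
\OPT_k(Y)\ge\ip AY,\qquad \|A\|_*\le g\|\Sigma_m\|_*,\qquad \|A\|_F\le k .
\]
\end{lemma}

\begin{proof}
A new vertex contributes opposite amounts when it is placed first and when it is placed last. This gives monotonicity. If we order the sets by index and order each set internally at random, then the expected alignment is $\ip AY$. Finally, $A=X\Sigma_mX^\top$, where $X$ has columns $\one_{S_a}$ and hence $\|X\|^2\le g$.
\end{proof}

By \cite[Proposition 4.6]{KSWY}, the Hermitian matrix $\mathrm i\Sigma_m$ has eigenvalues $\cot\frac{(2j-1)\pi}{2m}$ for $1\le j\le m$, and its top eigenvector has entries $e^{-\mathrm i\pi a/m}$.

\begin{lemma}\label{lem:H}
We have $\|\Sigma_m\|_*=\frac{2m}\pi(\log m+O(1))$. For odd $m$, the matrix $H$ is skew-symmetric, $\|H\|_\infty\le1$, and $-H^2$ is the projection onto $\one^\perp$. Moreover,
\[
h_m:=\ip{\Sigma_m}{H}=\frac m\pi(\log m+O(1)).
\]
\end{lemma}

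\begin{proof}
The first claim follows from $\cot u=1/u+O(1)$ on $(0,\pi/2]$.

Let $c_j(a)=\sqrt{2/m}\cos(2\pi ja/m)$ and $s_j(a)=\sqrt{2/m}\sin(2\pi ja/m)$ for $1\le j\le(m-1)/2$. These vectors form an orthonormal basis of $\one^\perp$, and $H=\sum_j(c_js_j^\top-s_jc_j^\top)$. This gives the stated properties of $H$. Lastly,
\[
h_m=\frac2m\sum_{j=1}^{(m-1)/2}\ \sum_{u=1}^{m-1}(m-u)\sin\frac{2\pi ju}m=\sum_{j=1}^{(m-1)/2}\cot\frac{\pi j}m ,
\]
and we apply the same estimate for the cotangent.
\end{proof}

\subsection{Concentration}

\begin{lemma}\label{lem:conc}
Let $Y\sim\sT(P)$.
\begin{enumerate}
\item[(i)] For fixed unit vectors $x,y$ and a fixed set $R$ of pairs, $\PP[|x^\top(Y-P)_Ry|>u]\le2e^{-u^2/2}$.
\item[(ii)] For any $K=K(n)\ge1$, w.h.p.\ every submatrix of $Y-P$ with at most $K$ rows and at most $K$ columns has norm at most $C\sqrt{K\log n}$.
\item[(iii)] If $R$ is a uniformly random set of $rM$ pairs, then $\|P_R-rP\|\le4\sqrt n\|P\|_\infty$ with probability at least $1-e^{-n}$.
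\end{enumerate}
\end{lemma}

\begin{proof}
For skew-symmetric $B$ we have $x^\top By=\sum_{i<j}B_{ij}(x_iy_j-x_jy_i)$, and the squares of the coefficients $x_iy_j-x_jy_i$ sum to at most $1$. So (i) is Hoeffding's inequality.

The unit sphere of $\RR^K$ has a $\frac14$-net of size at most $9^K$. The norm of a matrix is at most twice the maximum of its bilinear form over two such nets. A union bound over the nets and over the rows and columns gives (ii).

For (iii), first include each pair in $R$ independently with probability $r$. Hoeffding's inequality gives
\[
\PP\big[|x^\top(P_R-rP)y|>2\sqrt n\|P\|_\infty\big]\le2e^{-8n}.
\]
The most likely value of $|R|$ is $rM$, so conditioning on it costs a factor of at most $M+1$. The failure probability is therefore at most $2(M+1)81^ne^{-8n}\le e^{-n}$.
\end{proof}

\section{Proofs of Reductions to Recovery}

\subsection{Steering: Proof of Theorem~\ref{thm:steer}}

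We first explain the idea. The algorithm writes $Y'$ one edge at a time, and keeps track of the probability that $f$ would accept if the remaining edges were fair coins. The unknown bias $P$ may push this probability down. We push it back up with a bias of our own, whose operator norm is limited. If $P$ wins this contest, then convex duality exhibits a direction in which $P$ is large.

For $z\in\{0,\pm1\}^M$, let $F(z)$ be the probability that $f$ accepts after the zeros of $z$ are replaced by independent uniform signs.

\paragraph{The algorithm.} Let $L=\lfloor(1-\eta)M\rfloor$ and $z_0=0$. Let $R_t$ be the set of zeros of $z_t$, and let $r_t=|R_t|/M=1-t/M$. Note that $r_t\ge\eta$ for $t\le L$. For $t=0,\dots,L-1$, perform the following steps.
\begin{enumerate}
\item For $e\in R_t$, let $D_t(e)=\frac12(F(z_t+\one_e)-F(z_t-\one_e))$. Using $O(n^6)$ oracle calls for each $e$, compute an estimate with $\EE|\hat D_t(e)-D_t(e)|\le n^{-3}$. Set $\hat D_t=0$ outside $R_t$.
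\item Find skew-symmetric matrices $U_t$ and $B_t$ such that $U_t$ is supported on $R_t$, $\|U_t\|\le r_ts$, $\|U_t\|_\infty\le\eta$, and
\begin{equation}\label{eq:dual}
\ip{\hat D_t}{U_t}\ge\frac{r_ts}2\|B_t\|_*+\eta\sum_{e\in R_t}|\hat D_t(e)-B_t(e)|-n^{-3}.
\end{equation}
\item Compute a singular value decomposition $B_t=\sum_{a=1}^n\zeta_ax_ay_a^\top$, and add the pairs $(x_a,y_a)$ to a list.
\item Choose $e=e_t$ uniformly from $R_t$. With probability $1-\eta$, set $Y'_e=Y_e$. Otherwise let $Y'_e$ be a random sign with mean $U_t(e)/\eta$. Set $z_{t+1}=z_t+Y'_e\one_e$.
\end{enumerate}
Afterwards, fill in $Y'$ on $R_L$ with independent uniform signs. Output $Y'$ and the vector $x$ of the listed pair $(x,y)$ that maximizes $|x^\top Y_{R_L}y|$.

To see that Step 2 can be carried out, consider the ball $\{\|U\|\le r_ts\}$ and the box of matrices supported on $R_t$ with $\|U\|_\infty\le\eta$. Their support functions are $B\mapsto\frac{r_ts}2\|B\|_*$ and $B\mapsto\eta\sum_{e\in R_t}|B_e|$. The origin lies in the box and in the interior of the ball, so the support function of their intersection is the infimal convolution of these two functions. Hence \eqref{eq:dual} can be satisfied with no error term. The two sides are optimized by semidefinite programs, which can be solved to the required accuracy in polynomial time.

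Let $\mathcal F_t$ be the history of the algorithm through Step 3 of round $t$. The entries of $Y$ on $R_t$ have not been read at that point. Therefore
\begin{equation}\label{eq:mean}
\EE[Y'_e\mid\mathcal F_t,\ e_t=e]=\mu_t(e):=(1-\eta)P_e+U_t(e).
\end{equation}

\paragraph{Proof of (a).} Call round $t$ \emph{revealing} if some pair listed in that round satisfies $|x_a^\top P_{R_t}y_a|>r_ts$. This event is determined by $\mathcal F_t$. Let $t_*$ be the first revealing round, and set $t_*=L$ if there is none.

Suppose that round $t$ is not revealing. Then
\[
|\ip{B_t}{P_{R_t}}|=\frac12\Big|\sum_a\zeta_a\,x_a^\top P_{R_t}y_a\Big|\le\frac{r_ts}2\|B_t\|_* .
\]
Using $\|P\|_\infty\le\eta$ and then \eqref{eq:dual}, we obtain
\[
|\ip{\hat D_t}{P_{R_t}}|\le\frac{r_ts}2\|B_t\|_*+\eta\sum_{e\in R_t}|\hat D_t(e)-B_t(e)|\le\ip{\hat D_t}{U_t}+n^{-3}.
\]
It follows that $\sum_{e\in R_t}\hat D_t(e)\mu_t(e)\ge-n^{-3}$.

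We have $F(z_{t+1})=F(z_t)+D_t(e_t)Y'_{e_t}$ and $|\mu_t(e)|\le1$. So, on the event $t<t_*$,
\[
\EE[F(z_{t+1})-F(z_t)\mid\mathcal F_t]=\frac1{|R_t|}\sum_{e\in R_t}D_t(e)\mu_t(e)\ge-n^{-3}-\frac1{|R_t|}\sum_{e\in R_t}|\hat D_t(e)-D_t(e)| .
\]
Summing over $t$ gives $\EE F(z_{t_*})\ge F(0)-2Mn^{-3}\ge F(0)-1/n$. Now $F(0)=\PP_\sQ[f\text{ accepts}]$, $\EE F(z_L)=\PP[f\text{ accepts }Y']$, and $0\le F\le1$. Hence
\begin{equation}\label{eq:alt}
\PP[f\text{ accepts }Y']+\PP[t_*<L]\ge\PP_\sQ[f\text{ accepts}]-1/n .
\end{equation}

It remains to show that a revealing round leads to a good output. Put $\Delta=4(\sqrt n\|P\|_\infty+\sqrt{\log n})$. Each $R_t$ is a uniformly random set of its size. Given $R_L$, the list has at most $n^3$ pairs and is independent of $Y_{R_L}$. We apply Lemma~\ref{lem:conc}(iii) to every $R_t$, and Lemma~\ref{lem:conc}(i) with $u=3\sqrt{\log n}$ to every listed pair. With probability $1-O(1/n)$, all listed pairs $(x',y')$ and all $t\le L$ then satisfy
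\[
|x'^\top P_{R_t}y'-r_t\,x'^\top Py'|\le\Delta,\qquad |x'^\top Y_{R_L}y'-r_L\,x'^\top Py'|\le\Delta .
\]
Suppose that these bounds hold and that $t_*<L$. By the first bound, some listed pair has $|x'^\top Py'|\ge s-\Delta/\eta$. By the second, the selected pair has $|x^\top Py|\ge s-3\Delta/\eta$, which is at least $s/2$ by \eqref{eq:hyp}. Thus $\|Px\|\ge s/2$, and (a) follows from \eqref{eq:alt}.

\paragraph{Proof of (b).} Let $\sigma^2=\sum_eA_e^2=\frac12\|A\|_F^2$, and write
\[
\ip A{Y'}=(1-\eta)\sum_{t<L}A_{e_t}P_{e_t}+\sum_{t<L}A_{e_t}\big(Y'_{e_t}-(1-\eta)P_{e_t}\big)+\sum_{e\in R_L}A_eY'_e .
\]
The first term is a sum over a sample drawn without replacement, so its variance is at most $\sigma^2$. Its mean is $(1-\eta)\frac LM\ip AP$, which differs from $(1-\eta)^2\ip AP$ by at most $|\ip AP|/M\le\sigma$. The third term has mean zero and variance at most $\sigma^2$.

By \eqref{eq:mean}, summand $t$ of the second term has conditional mean $\ip A{U_t}/(r_tM)$ given $\mathcal F_t$. By \eqref{eq:holder}, this is at most $s\|A\|_*/(2M)$ in absolute value. These conditional means therefore sum to at least $-\frac s2\|A\|_*$. Each $e_t$ is uniformly distributed over all pairs, so each summand has second moment at most $4\sigma^2/M$. The martingale part of the second term thus has variance at most $4\sigma^2$.

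Altogether, the error terms have $L^2$ norm at most $5\sigma$, and $25\sigma^2\le13\|A\|_F^2$. \qed

\begin{remark}
With a larger absolute constant in \eqref{eq:hyp}, the same proof applies to symmetric sign matrices with zero diagonal, that is, to planted problems in undirected graphs of density $\frac12$.
\end{remark}

\subsection{Tiered Model: Proof of Theorem~\ref{thm:ks}}

Condition on the sets $S_a$, and let $A$ be their tier matrix. Apply Theorem~\ref{thm:steer} with $f$ the certifier, $\eta=\varepsilon/4$, and $s=\eta\theta\sqrt n$. Condition \eqref{eq:hyp} holds because $\|P\|_\infty\le\sqrt n/g=o(1)$.

We have $\ip AP=\theta\sqrt n\,g\,h_m$. Part (b), Lemmas~\ref{lem:tier} and~\ref{lem:H}, and Chebyshev's inequality show that w.h.p.
\[
\OPT_k(Y')\ge\ip A{Y'}\ge\frac{\theta\sqrt n\,gm}\pi\big((1-3\eta)\log m-C\big)-k\log n .
\]
Since $gm=(1-o(1))k$, this exceeds the level of $f$ once $m_1(\varepsilon)$ is large enough. So $f$ rejects $Y'$ w.h.p., and part (a) gives $\|Px\|\ge\eta\theta\sqrt n/2$ w.h.p. The projection of $x$ onto the contrasts has norm $\|Px\|/(\theta\sqrt n)\ge\varepsilon/8$. \qed

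\subsection{Planted Ranked Subgraph: Proof of Theorem~\ref{thm:prs}}

Condition on $S$ and its ranking, and assume that $|S|=(1+o(1))k$, which holds w.h.p. Then $Y\sim\sT(P)$, where $P$ vanishes outside $S\times S$ and $P[S]=2q\Sigma_{|S|}$ in ranked order.

\paragraph{Finding a rough location.} Let $A$ be the tier matrix whose tiers are the first $\min\{|S|,k\}$ vertices of $S$, taken singly. Then $\ip AP=(1-o(1))qk^2$ and $\|A\|_*\le k\log n$.

Apply Theorem~\ref{thm:steer} with $f$ the certifier, $\eta=\frac1{10}$, and $s=qk/(2\log n)$. Condition \eqref{eq:hyp} holds because $\beta>\frac12$ and $0<\alpha<\beta$. By part (b), w.h.p.
\[
\OPT_k(Y')\ge(0.81-0.25-o(1))\,qk^2>qk^2/2 .
\]
Part (a) then gives $\|Px\|\ge qk/(4\log n)$ w.h.p. Since $\|Px\|\le2q\sqrt{|S|}\sum_{i\in S}|x_i|$, we get $\sum_{i\in S}|x_i|\ge\sqrt k/(9\log n)$.

Let $V=\{i:|x_i|\ge1/(20\sqrt k\log n)\}$. Then $|V|\le K:=400k\log^2n$. The vertices of $S\setminus V$ contribute at most $\sqrt k/(18\log n)$ to the sum above. By Cauchy--Schwarz,
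\[
\ell:=|S\cap V|\ge\frac k{324\log^2n}.
\]

\paragraph{Recovering the community.} By Lemma~\ref{lem:conc}(ii), w.h.p.\ every submatrix of $Y-P$ with at most $K$ rows and columns has norm at most $\nu:=C\sqrt k\log^{3/2}n$. This bound is uniform, so it also applies to sets that depend on $Y$.

Let $u$ be a unit top eigenvector of $\mathrm iY[V]$, extended by zeros. The matrix $\mathrm iP[V]$ has spectral gap $\Omega(q\ell)$. Its top eigenvector $u_0$ takes the value $\ell^{-1/2}\omega^a$ at the $a$th ranked vertex of $S\cap V$, where $\omega=e^{-\mathrm i\pi/\ell}$. By the Davis--Kahan theorem, $\|u-u_0\|\le C\nu/(q\ell)$ after multiplying $u$ by a suitable phase.

For $i\notin S$ we have $(Pu_0)_i=0$. For $i\in S$, the identity $-\omega^a=\omega^{a+\ell}$ shows that $(Pu_0)_i$ is $2q\ell^{-1/2}$ times a sum of $\ell$ or $\ell-1$ consecutive powers of $\omega$. Such a sum has modulus at least $2\ell/\pi-1\ge\ell/2$. So $|(Pu_0)_i|\ge2\xi$, where $\xi:=q\sqrt k/(36\log n)$.

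We output $\hat S=\{i:|(Yu)_i|\ge\xi\}$, which does not depend on the phase of $u$. On any $k$ coordinates, the vector $Yu-Pu_0=(Y-P)u+P(u-u_0)$ has norm at most
\[
\nu+2q|S|\cdot\frac{C\nu}{q\ell}=O(\nu\log^2n).
\]
Each misclassified vertex contributes at least $\xi^2$ to the squared norm. Hence
\[
\min\{k,|\hat S\triangle S|\}=O(q^{-2}\log^9n)=o(k),
\]
where the last step uses $2\alpha<\beta$.

\paragraph{Recovering the ranking.} We rank $\hat S$ by the scores $(Y\one_{\hat S})_i$. On $S\cap\hat S$, the numbers $(P\one_{\hat S})_i$ are in the correct order and have spacing $4q$. The scores differ from these numbers by a vector of norm at most $\nu\sqrt{2k}=o(qk^{3/2})$. So all but $o(k)$ of the scores are within $o(qk)$ of their targets, and only $o(k^2)$ pairs are misordered.

Finally, we output the empty set whenever $|\hat S|>2k$. Since $\EE|S|^2=O(k^2)$, the failure events then contribute $o(k)$ and $o(k^2)$ to the two expected errors. \qed

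\section{Proofs for the Logarithmic Gap}

\subsection{Upper Bound: Proof of Theorem~\ref{thm:upper}}

Set $\ell=\max\{2,\lfloor n^\tau/\log n\rfloor\}$, $g=\lfloor\sqrt{n\ell/\log n}\rfloor$, and $m=\lceil k/g\rceil$. Then $\ell\le g=o(k)$ and $\log m=(\frac{2\beta-1-\tau}2+o(1))\log n$. We claim that every tournament satisfies
\begin{equation}\label{eq:cert}
\OPT_k(Y)\le\frac g2\,\|\Sigma_m\|_*\,\|Y\|+m\,\frac{\binom g2}{\binom\ell2}\,\OPT_\ell(Y).
\end{equation}
To prove this, cut an optimal ranking into $m$ consecutive blocks of size at most $g$. By \eqref{eq:holder} and Lemma~\ref{lem:tier}, the pairs in different blocks contribute at most the first term. Each block contributes at most $\OPT_g(Y)$. Averaging over the $\ell$-element subsets of a ranking shows that $\OPT_g/\binom g2\le\OPT_\ell/\binom\ell2$, which proves the claim.

The right side of \eqref{eq:cert} can be computed in time $n^\ell\poly(n)\le\exp(n^\tau)\poly(n)$. Under $\sQ$ we have $\|Y\|=(2+o(1))\sqrt n$ w.h.p.\ \cite[Theorem 1.10]{KSWY}, so the first term is $(\frac2\pi+o(1))k\sqrt n\log m$.

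By Hoeffding's inequality and a union bound over $n^\ell$ tuples, w.h.p.\ $\OPT_\ell/\binom\ell2\le4\sqrt{(\log n)/\ell}$. The second term is then at most $2mg\sqrt n\le4k\sqrt n$. The certifier accepts when the right side of \eqref{eq:cert} is at most the stated level. \qed

\subsection{Lower Bound: Proof of Theorem~\ref{thm:psv}}

We fold the input into a matrix $\Phi$ with one row per vertex, and use $\Phi$ to plant a signal of nearly linear rank. Under the planted hypothesis, this signal contains a hierarchy with $m$ tiers. Under the null hypothesis, it is built from Gaussian vectors, and no algorithm of any running time can find a vector correlated with it. In the null case, steering must therefore succeed in making the certifier accept.

\subsubsection{The Reduction}

Let $d=\lfloor n/(m\log^3n)\rfloor$ and $\rho=k/(nm)$. Fix the constants
\[
\eta=\tfrac1{10},\qquad\kappa=\tfrac1{50},\qquad\theta=10^{-4}.
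\]
Index the rows of $Z$ by $(i,a)\in[n]\times[m]$. Let $\Phi$ be the $n\times md$ matrix whose $i$th row $\Phi_i$ is the concatenation of the rows $(i,1),\dots,(i,m)$ of $Z$. Define the skew-symmetric matrices
\[
J=H\otimes I_d,\qquad P=\frac\theta{\sqrt n}\,\Phi J\Phi^\top .
\]
If $\|P\|_\infty>(\log n)^{-1/2}$, answer ``planted.'' Otherwise sample $Y\sim\sT(P)$, and run the algorithm of Theorem~\ref{thm:steer} on $Y$, with $f$ the certifier and $s=\kappa\theta\sqrt n$. Answer ``null'' if $f$ accepts $Y'$, and ``planted'' if it does not.

Condition \eqref{eq:hyp} holds whenever the steering algorithm is run. Note that the steering algorithm sees $Y$ but does not see $\Phi$.

We first check that w.h.p.\ the reduction does not stop early. Under the planted hypothesis, condition on $v$ and $w$, and write $\Phi=\bar\Phi+\tilde\Phi$. Here
\[
\bar\Phi_i=2^{-1/2}\,(v_{i,1},\dots,v_{i,m})\otimes w,
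\]
and the rows $\tilde\Phi_i$ are independent centered Gaussian vectors with covariance $I_m\otimes(I-\frac12ww^\top)\preceq I$. Under the null hypothesis, the same decomposition holds with $\bar\Phi=0$ and covariance $I$.

Since $m\rho\le1$, a given vertex $i$ has at least $j$ nonzero entries $v_{i,a}$ with probability at most $1/j!$. So w.h.p., for all $i$,
\[
\|\bar\Phi_i\|^2\le\rho^{-1}\log n\le n^{1/2-\varepsilon}\log n\qquad\text{and}\qquad\|\Phi_i\|^2=O(n/\log^3n).
\]
For $i\ne j$, write
\[
\Phi_i^\top J\Phi_j=\bar\Phi_i^\top J\bar\Phi_j+\bar\Phi_i^\top J\tilde\Phi_j+\tilde\Phi_i^\top J\Phi_j .
\]
The first term has absolute value at most $\|\bar\Phi_i\|\|\bar\Phi_j\|$. The second is a centered Gaussian with variance at most $\|\bar\Phi_i\|^2$. Given $\Phi_j$, the third is a centered Gaussian with variance at most $\|\Phi_j\|^2$. A union bound gives $\|P\|_\infty=O(1/\log n)$ w.h.p., under either hypothesis.

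\subsubsection{The Planted Case}

Say that vertex $i$ has \emph{type} $a$ if $v_{i,a}>0$ and $v_{i,b}=0$ for all $b\ne a$. The vertices receive their types independently. Each type has probability $\frac\rho2(1-\rho)^{m-1}\ge\rho/(2e)$, and $2e<6$. By a Chernoff bound, w.h.p.\ every type has at least $g:=\lceil k/(6m)\rceil$ vertices.

Choose a set $S_a$ of $g$ vertices of each type $a$, and let $A$ be the tier matrix of these sets. It depends only on $v$, and $mg\le k$.

For $i\in S_a$ and $j\in S_b$ we have $\bar\Phi_i^\top J\bar\Phi_j=H_{ab}/(2\rho)$. Therefore
\[
\ip AP=\frac{\theta g^2h_m}{2\rho\sqrt n}+\frac\theta{\sqrt n}\sum_{i\ne j}A_{ij}\,\tilde\Phi_i^\top J\bar\Phi_j+\frac\theta{\sqrt n}\sum_{i<j}A_{ij}\,\tilde\Phi_i^\top J\tilde\Phi_j .
\]
Because $n/6\le g/\rho\le n$, the first term is at least $\theta\sqrt n\,g\,h_m/12$.

The other two terms have mean zero given $(v,w)$. The rows of $\bar\Phi$ indexed by $\bigcup_aS_a$ form a matrix of squared norm $g/(2\rho)\le n$. So the second term has variance at most $\frac{\theta^2}n\|A\bar\Phi\|_F^2\le k^2$. The summands of the third term are uncorrelated, so its variance is at most $\frac{\theta^2}n\|A\|_F^2\|J\|_F^2\le k^2$.

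By Lemma~\ref{lem:H}, we may choose $m_0$ so that $\|\Sigma_m\|_*\le3h_m$ and $h_m\ge\frac m4\log m$. Theorem~\ref{thm:steer}(b), Lemma~\ref{lem:tier}, and Chebyshev's inequality now show that w.h.p.
\[
\OPT_k(Y')\ge\Big(\frac{0.81}{12}-\frac{3\kappa}2\Big)\theta\sqrt n\,g\,h_m-k\log n\ge\frac{\theta\sqrt n\,g\,h_m}{30}\ge\frac\theta{720}\,k\sqrt n\log m .
\]
Take $c_0<\theta/720$. Then w.h.p.\ the certifier rejects $Y'$, and the reduction answers ``planted.''

\subsubsection{The Null Case}

Now $\Phi$ has i.i.d.\ standard Gaussian entries. We apply Theorem~\ref{thm:steer}(a) conditionally on $\Phi$. It shows that the reduction answers ``null'' w.h.p., provided that the output vector $x$ satisfies $\|Px\|<s/2$ w.h.p. We prove this last statement using only the fact that $x$ is a unit vector computed from $Y$ and independent randomness.

Let $\mathcal G$ be the event that $\|P\|_\infty\le(\log n)^{-1/2}$ and $\|\Phi\|\le2\sqrt n$. It holds w.h.p., since $md=o(n)$. On $\mathcal G$ we have $\|Px\|\le2\theta\|J\Phi^\top x\|$. By Lemma~\ref{lem:H}, $\|J\Phi^\top x\|$ is the norm of the projection of $\Phi^\top x$ onto the range of $J$.

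Let $\mathcal N$ be a $\frac12$-net of the unit sphere of that range, with $|\mathcal N|\le5^{md}=e^{o(n)}$. If $\mathcal G$ holds and $\|Px\|\ge s/2$, then $\|J\Phi^\top x\|\ge\kappa\sqrt n/4$. In that case the event
\[
\mathcal E_u=\{x^\top\Phi u\ge\kappa\sqrt n/8\}
\]
occurs for some $u\in\mathcal N$.

Fix $u\in\mathcal N$ and put $u'=Ju$. Then $u'$ is a unit vector orthogonal to $u$, and $Ju'=-u$. The skew-symmetric matrix $J_0=J-(u'u^\top-uu'^\top)$ satisfies $J_0u=0$, so $\Phi J_0\Phi^\top$ is independent of $\Phi u$. Let $P^0$ be the matrix $\theta n^{-1/2}\Phi J_0\Phi^\top$ with its entries truncated to $[-\frac12,\frac12]$.

Let $\PP_0$ be the law of the experiment in which $Y$ is drawn from $\sT(P^0)$ and $x$ is computed from $Y$ as before. Under $\PP_0$, the vector $x$ is independent of the standard Gaussian vector $\Phi u$. Hence
\[
\PP_0[\mathcal E_u]\le\exp(-\kappa^2n/128).
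\]
On $\mathcal G$ the entries of $P$ lie in $[-\frac12,\frac12]$, so truncation only brings $P^0$ closer to $P$. Thus
\[
\sum_e(P_e-P^0_e)^2\le\frac{\theta^2}n\|\Phi u\|^2\|\Phi u'\|^2\le16\theta^2n .
\]
For such $\Phi$, the likelihood ratio of $\sT(P)$ to $\sT(P^0)$ has second moment
\[
\prod_e\Big(1+\frac{(P_e-P_e^0)^2}{1-(P_e^0)^2}\Big)\le\exp\Big(\frac{64}3\theta^2n\Big)
\]
under $\sT(P^0)$. By Cauchy--Schwarz,
\[
\PP[\mathcal E_u\cap\mathcal G]\le\exp\Big(-\frac{\kappa^2n}{256}+\frac{32\theta^2n}3\Big)\le\exp(-10^{-6}n).
\]
A union bound over $\mathcal N$ completes the proof. \qed

\subsection{Running Time: Proof of Corollary~\ref{cor:main}}

Let $c=c_0/6$ and $\delta=(2\beta-1-\tau)/6$, and let $m$ be an odd integer in $[n^\delta,n^\delta+2]$. Since $\beta-\delta>\frac12$, Theorem~\ref{thm:psv} applies. The level in the corollary is at most $c_0k\sqrt n\log m$. A certifier at that level with running time $\exp(n^\tau)\poly(n)$ would therefore solve, in time $\exp(n^\tau)\poly(n)$, an instance of $\PSV$ with $N=nm$ and
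\[
\Lambda=\frac{d^2\rho^2}N=(1+o(1))\frac{k^2}{nm^5\log^6n}=n^{\tau+\delta-o(1)} .
\]
For small enough $\varepsilon$, this contradicts Conjecture~\ref{conj:psv}(a) when $\tau=0$, and Conjecture~\ref{conj:psv}(b) when $\tau>0$. \qed

\appendix

\section{Low-Degree Evidence for Conjecture~\ref{conj:psv}}\label{app}

The following calculation is of a standard kind \cite{MW,KWB}. We include it to justify the exponent in part (b) of the conjecture. The degree-$D$ advantage $\mathrm{Adv}_{\le D}$ is the largest planted expectation of a polynomial of degree at most $D$ that has second moment $1$ under the null hypothesis.

\begin{proposition}
For $\PSV(N,d,\rho)$ with $d\le N$ and $D=o(d^2\rho^2/N)$, we have $\mathrm{Adv}_{\le D}=1+o(1)$.
\end{proposition}

\begin{proof}
Let $\psi_j$ be the orthonormal Hermite polynomials. Let $a_j=2^{-j/2}\EE\psi_j(v_1)$, which is the expectation of $\psi_j$ at a coordinate of $Zw$. Then $a_0=1$, $a_2=0$, and $a_j=0$ for odd $j$. Put $\varphi(t)=\sum_ja_j^2t^j$, and write $\varphi(t)^N=\sum_jb_jt^j$. Expanding the likelihood ratio in Hermite polynomials gives
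\[
\mathrm{Adv}_{\le D}^2=\sum_{j\le D}b_j\,\EE(w^\top w')^j\le1+\sum_{4\le j\le D}b_j\,(j/d)^{j/2},
\]
where $w'$ is an independent copy of $w$.

We have $a_j^2\le2\psi_j(0)^2+2\rho^2\psi_j(\rho^{-1/2})^2$. Mehler's formula
\[
\sum_j\psi_j(y)^2t^j=(1-t^2)^{-1/2}\exp\Big(\frac{ty^2}{1+t}\Big)
\]
then gives $\varphi(\rho/2)\le1+5\rho^2$. The series $\varphi-1$ has nonnegative coefficients and starts at degree $4$. Hence $\varphi(t)\le1+80t^4/\rho^2$ for $0\le t\le\rho/2$.

For $j\le D$, choose $t$ with $t^4=j\rho^2/(80N)$. Then $t\le\rho/2$, because $j\le\rho^2N$. So $b_j\le\varphi(t)^Nt^{-j}\le e^jt^{-j}$, and
\[
b_j\,(j/d)^{j/2}\le\Big(\frac{80e^4ND}{d^2\rho^2}\Big)^{j/4}.
\]
The sum of these bounds over $j\ge4$ is $o(1)$.
\end{proof}

\end{document}
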